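# Twice the Friends Minus the Mutual Friends: Minimax Bounds for Polling Unknown Networks from Friend Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** A poll of $k$ individuals has mean squared error (MSE) of order $1/k$. Asking people about their friends is known to improve the constant. This paper shows that the rate can also be improved, without knowing the network, if respondents truthfully list their friends with their labels and degrees. Respondents are random friends of random nodes, and the estimate is twice the share among their friends minus the share among their mutual friends. For every graph without isolated nodes and every labeling, its MSE under full response is at most $16s/k^2$. Here $s$ is the sum of the fourth powers of the network's nontrivial singular values, which is at least about $n/d^2$ on a sparse $d$-regular graph with $n$ nodes.

We then bound the error of all adaptive polls. The class consists of graphs of any size whose singular values lie below a prescribed sequence, whose top value $\lambda$ is repeated and whose tail admits sparse graphs. If only an adversarial fraction $\beta\le1/2$ responds, the minimax MSE is $\min\{1,\lambda^2/\beta,\lambda^4/\beta^2+s/(\beta k)^2\}$ up to absolute constants. If everyone responds, it is $\min\{\lambda^2/k,s/k^2\}$ up to a factor $O(\log^3J)$, where the first $J\ge2$ terms carry half of $s$. Finally, on regular graphs with full response and a given nodewise bound on $s$, neighborhood fractions and counts of mutual friends give the rate $k^{-3/2}$, which is optimal for those data.

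**Index Terms:** opinion polling, friendship paradox, mutual friends, social sampling, nonresponse, minimax risk

## 1 Introduction

This paper studies how accurately an unknown social network can be polled. Intent polling records each respondent's own opinion. Neighborhood expectation polling (NEP), proposed by Nettasinghe and Krishnamurthy [1], records the fraction of her friends who hold an opinion. Both average the answers one at a time. We use information that belongs to *pairs* of respondents: the friends they have in common.

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes, none isolated, and labels $f:V\to\{0,1\}$. An *interview* of a node reveals its label and the names, labels and degrees of its neighbors. Consistent pseudonyms suffice as names. Let $X$ be a uniform node, $Z$ a uniform neighbor of $X$, and $\mu$ the law of $Z$. Only nodes in a set $R$ with $\mu(R)\ge\beta$ agree to be interviewed. This set may depend arbitrarily on $G$ and $f$.

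**Problem Definition.** Estimate $\bar f=\frac1n\sum_v f(v)$ from $k\ge2$ interviews, without knowing $G$, in two cases:

- Case 1 (low response): $\beta\le 1/2$.
- Case 2 (full response): $\beta=1$.

A *poll* may draw copies of $Z$ and test membership in $R$ for free. It may choose each respondent adaptively among the nodes of $R$ whose names it has. Random walks are therefore allowed, at one interview per step.

### 1.1 Context

**Why mutual friends?** Suppose that chance or nonresponse overrepresents a group among the respondents' friends by a factor $1+t$. Among their mutual friends, the group is then overrepresented by roughly $(1+t)^2$. Since
$$2(1+t)-(1+t)^2=1-t^2,$$
doubling the first share and subtracting the second removes the first-order error. The pollster does not need to know what the groups are.

**Why is expansion not the whole answer?** The variance bound in [1] involves only the largest nontrivial singular value $\lambda$. The precision of the correction depends on how many independent overlaps the friend lists have. This is measured by a second spectral quantity, $s$. Our lower bounds show that $\lambda$ and $s$ essentially determine the best guarantee that upper bounds on the singular values can give.

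### 1.2 Main Results and Organization

- For every graph, labeling and response set, the mutual-friend estimate has root MSE at most $2\lambda^2(1-\beta)/\beta+4\sqrt s/(\beta k)$ (Theorem 1). Under full response, accuracy $\epsilon$ costs $O(1+\sqrt s/\epsilon)$ interviews.
- In Case 1, the best of this estimate, weighted NEP and the constant $1/2$ is minimax up to an absolute constant. This holds for every spectral profile, as defined in Sec. 2 (Theorem 3).
- In Case 2, the same holds for every profile up to logarithms. It holds up to a constant when only $\lambda$ and $s$ are prescribed (Theorem 4).
- In Case 2 on regular graphs, the original NEP question and the *numbers* of mutual friends give an unbiased estimate with variance $O(\sqrt{s_0}\,k^{-3/2})$. This requires knowing $n$ and a nodewise bound $s_0$ on $s$. The rate is optimal for such data (Theorems 2 and 5).

The lower bounds concern classes that contain graphs of all sizes.

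**Organization:** Sec. 2 defines the spectrum, and Sec. 3 gives the algorithms. Sec. 4 proves the upper bounds and Sec. 5 the lower bounds. Sec. 6 discusses their meaning and limits.

**Notation:** $\mathcal N(v)$ and $d(v)$ are the neighborhood and degree of $v$. On $V$ we use $\langle g,h\rangle=\frac1n\sum_u g(u)h(u)$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

### 1.3 Related Work

Expectation polling [2], social sampling [3], NEP [1] and its directed version [4] all use respondents' knowledge of other people. The variance bounds in [1], [3], [4] are proportional to $1/k$. Social-circle polls are studied empirically in [5] and on model networks in [6]. Díaz-Aranda et al. [7] bound the error of the related network scale-up method and give a worst-case lower bound for anonymous counts. We know of no earlier minimax rates for adaptive polls that see friend lists.

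Several ingredients come from elsewhere. Weighting a friend by her inverse degree is the multiplicity correction of [8], also used in [3]. Overlaps of neighbor lists are used to estimate population *size* in [9], [10]. McGail and Feld showed that common neighbors obey a stronger form of Feld's friendship paradox [11]; see the survey [12].

The cancellation behind Theorem 1 produces a degenerate U-statistic. The same algebra appears in Delyon and Portier's faster-than-Monte-Carlo integration in $\mathbb R^d$ [13], where it is credited to Vial. Their result needs a smooth integrand, whereas the labels here are arbitrary. Algorithm 2 is a control functional in the sense of [14], fitted by constant-step stochastic gradient descent as in [15].

## 2 What Is the Spectrum of a Polled Network?

The random friend $Z$ tends to have a high degree. Bayes' rule undoes this bias using only what an interview reveals:
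$$w_v(u)=\mathbb P\{X=u\mid Z=v\}=\frac{\mathbf 1\{u\in\mathcal N(v)\}/d(u)}{\sum_{u'\in\mathcal N(v)}1/d(u')}.$$
The *weighted NEP response* is $q(v)=\sum_u w_v(u)f(u)$. Put $L_v=nw_v$, so that $\langle L_v,1\rangle=1$ and $\mathbb E L_Z=1$. Define $Q:L^2(V)\to L^2(\mu)$ by
$$(Qh)(v)=\langle L_v-1,h\rangle=\mathbb E\{h(X)\mid Z=v\}-\mathbb E h(X).$$
The *spectrum* of $G$ is the list $1\ge\sigma_1\ge\sigma_2\ge\cdots$ of singular values of $Q$, padded with zeros. The operator $QQ^*$ has kernel $K(v,v')=\langle L_v,L_{v'}\rangle-1$. Define
$$s(G)=\sum_j\sigma_j^4=\sum_v\mu(v)\,\mathbb E K(v,Z)^2,\qquad s_*(G)=\max_v\mathbb E K(v,Z)^2 .$$

On a $d$-regular graph with adjacency matrix $A$, the node $Z$ is uniform and $q$ is the response of [1]. Also $Q=A/d-\mathbf 1\mathbf 1^T/n$, so $\sigma_1$ is the quantity called $\lambda_2$ in [1]. Moreover,
$$K(v,v')=\frac{n|\mathcal N(v)\cap\mathcal N(v')|}{d^2}-1,\qquad \sum_j\sigma_j^2=\frac nd-1,\qquad s(G)=\frac{\operatorname{tr}A^4}{d^4}-1. \tag{1}$$

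A *profile* is a sequence $1\ge a_1=a_2\ge a_3\ge\cdots>0$ with $ja_j^2/\log j\to\infty$. Write $\lambda=a_1$ and $s(a)=\sum_j a_j^4$, which may be infinite. Let $\mathcal G(a)$ be the class of graphs with $\sigma_j\le a_j$ for all $j$. The minimax risk is
$$\mathcal R_k(a,\beta)=\inf_{\text{polls }T}\ \sup_{G\in\mathcal G(a),\ f,\ \mu(R)\ge\beta}\mathbb E(T-\bar f)^2 .$$

**Remark 1.** By (1), a square-summable sequence would admit only dense regular graphs. This is the reason for the tail condition. Any nonzero finite spectrum becomes a profile if we raise its second entry to the first and take the termwise maximum with $\varepsilon j^{-1/3}$ for a small $\varepsilon>0$. The resulting profile has $s(a)\le2s+O(\varepsilon^4)$.

## 3 Polling Algorithms Based on Mutual Friends

The baseline is weighted NEP. It draws $v_1,\dots,v_k$ independently from $\mu(\cdot\mid R)$ and returns $\bar q=\frac1k\sum_i q(v_i)$.

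### 3.1 Using the Labels of Mutual Friends

**Algorithm 1.**

1. Draw $v_1,\dots,v_k$ independently from $\mu(\cdot\mid R)$ and interview them.
2. Compute the weighted share of label 1 among mutual friends,
$$q_{\rm mut}=\frac{\sum_{i<j}\sum_u w_{v_i}(u)w_{v_j}(u)f(u)}{\sum_{i<j}\sum_u w_{v_i}(u)w_{v_j}(u)}.$$
If the denominator is zero, set $q_{\rm mut}=\bar q$.
3. Return $T_{MF}=2\bar q-q_{\rm mut}$.

The algorithm needs no knowledge of $n$, $\beta$ or the spectrum.

### 3.2 Using Only the Numbers of Mutual Friends

The second algorithm assumes full response and uses only the values of $q$ and $K$ on the sample. On a regular graph with known $n$ and $d$, these are the NEP answers and the mutual-friend counts.

**Algorithm 2.** The inputs are an even budget $k=2N$ and a positive bound $s_0\ge s_*(G)$.

1. Draw $v_1,v_1',\dots,v_N,v_N'$ independently from $\mu$. Put $\eta=1/(2\sqrt{s_0N})$.
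2. Starting from $r_1=q$, compute at the sampled nodes
$$r_{i+1}(v)=r_i(v)-\eta\,\big(r_i(v_i)-r_i(v_i')\big)K(v_i,v).$$
3. Return $T_{MC}=\frac1k\sum_{i=1}^N\big(r_i(v_i)+r_i(v_i')\big)$.

## 4 Statistical Analysis of Algorithms 1 and 2

Both results in this section hold for each fixed graph and labeling.

**Theorem 1.** For every $G$, $f$, $k\ge2$ and $R$ with $\mu(R)\ge\beta>0$,
$$\sqrt{\operatorname{MSE}\{T_{MF}\}}\le\frac{2\sigma_1^2(1-\beta)}{\beta}+\frac{4\sqrt{s(G)}}{\beta k},\qquad \operatorname{MSE}\{\bar q\}\le\frac{\sigma_1^2}{4\beta}\Big(1-\beta+\frac1k\Big).$$

*Proof.* Write $L_i=L_{v_i}$ and $g=f-\bar f$. Define
$$D(h)=\binom k2^{-1}\sum_{i<j}\langle h,(L_i-1)(L_j-1)\rangle .$$
The average of $\langle L_i,L_j\rangle$ over pairs is $1+D(1)$. Expanding the product therefore gives
$$D(g)=(1+D(1))(q_{\rm mut}-\bar f)-2(\bar q-\bar f).$$
This identity also holds when there are no mutual friends. Hence
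$$T_{MF}-\bar f=-D(g)+(q_{\rm mut}-\bar f)D(1),\qquad |T_{MF}-\bar f|\le|D(g)|+|D(1)|.$$

Write $L_i-1=b+e_i$, where $b$ is deterministic and $\mathbb Ee_i=0$. Let $\Sigma$ be the operator on $L^2(V)$ with kernel $\mathbb E\{e_1(u)e_1(u')\}$. Then
$$D(h)=\langle h,b^2\rangle+\frac2k\sum_i\langle hb,e_i\rangle+\binom k2^{-1}\sum_{i<j}\langle h,e_ie_j\rangle,$$
and all the summands are orthogonal. If $|h|\le1$, then
$$\mathbb E\langle h,e_1e_2\rangle^2=\frac1{n^2}\sum_{u,u'}h(u)h(u')\Sigma(u,u')^2\le\|\Sigma\|_{HS}^2,$$
where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Consequently,
$$\mathbb ED(h)^2\le\|b\|^4+\frac4k\|b\|^2\|\Sigma\|+\frac4{k^2}\|\Sigma\|_{HS}^2\le\Big(\|b\|^2+\frac2k\|\Sigma\|_{HS}\Big)^2 .$$
Taking $h=g$ and $h=1$ yields
$$\sqrt{\operatorname{MSE}\{T_{MF}\}}\le2\|b\|^2+\frac4k\|\Sigma\|_{HS}. \tag{2}$$

For any $h$, the function $Qh$ has $\mu$-mean zero. Thus
$$\langle b,h\rangle=\mathbb E_\mu\Big\{\Big(\frac{\mathbf 1_R}{\mu(R)}-1\Big)Qh\Big\}\le\sqrt{\frac{1-\beta}\beta}\,\sigma_1\|h\|,$$
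so $\|b\|^2\le\sigma_1^2(1-\beta)/\beta$. Also $\langle h,\Sigma h\rangle\le\|Qh\|^2/\beta$, so the $j$th eigenvalue of $\Sigma$ is at most $\sigma_j^2/\beta$. This proves the first bound. The second follows from $\operatorname{MSE}\{\bar q\}=\langle b,g\rangle^2+\langle g,\Sigma g\rangle/k$ and $\|g\|^2\le1/4$. ∎

**Remark 2.** Inequality (2) needs only independent, identically distributed respondents and probability vectors $w_v$. If friends' degrees are unavailable, take $w_v$ uniform on $\mathcal N(v)$. Then $b$ includes the degree bias studied in [1]. The error bound for NEP contains $\|b\|$, whereas (2) contains $\|b\|^2$.

**Theorem 2.** Under full response, with $k$ even and $s_0\ge s_*(G)$ positive, $T_{MC}$ is unbiased and
$$\operatorname{Var}\{T_{MC}\}\le\min\Big\{\sqrt e\,\operatorname{Var}\{\bar q\},\ \frac{\sqrt{2s_0}}{k^{3/2}}\Big\}.$$

*Proof.* Work in $L^2(\mu)$. Each $K(v,\cdot)$ has mean zero, so every $r_i$ has mean $\bar f$. Put $\rho_i=r_i-\bar f$ and $E_i=\mathbb E\|\rho_i\|^2$. The function $r_i$ depends only on earlier pairs. Hence $T_{MC}$ is unbiased, with variance $2k^{-2}\sum_{i\le N}E_i$.

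We have $\rho_1=Qg$, with $g=f-\bar f$, and
$$\rho_{i+1}=(I-\eta QQ^*)\rho_i+\Delta_i .$$
The $\Delta_i$ are martingale differences with $\mathbb E\|\Delta_i\|^2\le2\eta^2s_0E_i=E_i/(2N)$. Since $\eta\sigma_1^2\le\eta\sqrt{s_0}\le1$, the operator $I-\eta QQ^*$ is a contraction. Therefore
$$E_i\le\|(I-\eta QQ^*)^{i-1}Qg\|^2+\frac1{2N}\sum_{l<i}E_l .$$
This gives $E_i\le(1+\frac1{2N})^{i-1}E_1\le\sqrt e\,E_1$, which proves the first bound.

For each singular value $\sigma$ we have $\sum_{i\ge0}\sigma^2(1-\eta\sigma^2)^{2i}\le1/\eta$. Summing over $i\le N$ thus gives $\sum E_i\le\frac1{4\eta}+\frac12\sum E_i$. So $\sum E_i\le\sqrt{s_0N}$, which proves the second bound. ∎

## 5 Lower Bounds for Adaptive Polls

All graphs constructed here are regular. The bounds hold even if the poll is told $V$, $R$ and the common degree.

### 5.1 From Weighted Templates to Graphs

A *template* consists of:

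- a finite set $\Omega$ with positive rational masses $\pi$ summing to 1;
- labels $f:\Omega\to\{0,1\}$, with $\bar f=\sum_u\pi(u)f(u)$;
- a symmetric nonnegative rational matrix $W$ with $\sum_u\pi(u)W(v,u)=1$ for all $v$.

Its spectrum is the list of singular values of the kernel $W-1$ on $L^2(\pi)$. It is *dominated* if its $j$th singular value is at most $a_j$ for all $j$. A *query* at $v$ returns the row $W(v,\cdot)$, the label of $v$, and the labels of all $u$ with $W(v,u)>0$.

**Lemma 1.** Fix finitely many templates on the same $(\Omega,\pi)$. For arbitrarily large $n$ they can be realized by regular graphs with a common degree and a common partitioned node set $\bigcup_vV_v$, such that:

1. $|V_v|=\pi(v)n$, and the nodes of $V_v$ have label $f(v)$.
2. An interview in $V_v$ is determined by a query at $v$, and has $q=\sum_u\pi(u)W(v,u)f(u)$.
3. The spectrum is that of the template together with values that are $O(n^{-1/2})$, with a constant depending on the family.

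*Proof.* Split the points into $m$ cells of equal mass. Write $W/m=H/D$, where $H$ is an integer matrix on the cells and $D$ is common to the family. The row sums of $H$ equal $D$.

Take a large prime $P\equiv1\pmod{2D}$. Let $S_1,\dots,S_D$ be the cosets of the $D$th powers in $\mathbb F_P^\times$. Each is closed under negation. The nodes are the pairs $(v,x)$ of a cell and an element of $\mathbb F_P$. Join $(v,x)$ and $(u,x')$ when
$$x-x'\in S_1\cup\dots\cup S_{H(v,u)}.$$
This graph is simple and $(P-1)$-regular, and it satisfies the first two claims.

Fourier transformation in $x$ splits its normalized adjacency matrix into $m\times m$ blocks. The trivial character gives $H/D$. By the Gauss sum bound, a nontrivial additive character sums to at most $\sqrt P$ in modulus over each $S_i$. Every other block therefore has norm at most $D\sqrt P/(P-1)$. ∎

Since $a_n\sqrt n\to\infty$, dominated templates give graphs in $\mathcal G(a)$ for large $n$. On a regular graph $\mathbb EK(v,Z)^2=n(Q^4)_{vv}$, so the additional singular values add only $O(1/n)$ to $s$ and $s_*$. It thus suffices to prove lower bounds for $k$ queries to templates.

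**Lemma 2.** Consider two priors, $h=0,1$. Suppose that under prior $h$, with probability at least $0.9$, the instance belongs to the class and $|\bar f-t_h|\le\delta$, where $|t_1-t_0|\ge4\delta$. If the two laws of a poll's transcript are within total variation distance $1/2$, its worst-case MSE on the class is at least $0.15\,\delta^2$.

*Proof.* Test by choosing the $t_h$ nearer to the estimate. Each error probability is at most $0.1+\operatorname{MSE}/\delta^2$, and their sum is at least $1/2$. ∎

### 5.2 Case 1: Low Response

**Theorem 3.** For every profile $a$, every $0<\beta\le1/2$ and every $k\ge2$,
$$\mathcal R_k(a,\beta)\asymp\min\Big\{1,\ \frac{\lambda^2}\beta,\ \frac{\lambda^4}{\beta^2}+\frac{s(a)}{\beta^2k^2}\Big\}.$$

*Proof.* The three upper bounds are attained by $1/2$, $\bar q$ and $T_{MF}$. For the lower bound, increase $\beta$ slightly if necessary to make it rational. Put
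$$x=\lambda^2/\beta,\qquad S=\min\{s(a)/\beta^2,k^2\}.$$
The target is $\min\{1,x,x^2+S/k^2\}$.

*Step 1: a group that no respondent knows.* Take three points $R,U,O$ with masses $\beta$, $y$ and $o=1-\beta-y$. Here $y$ is rational and lies between $\min(1,x)/32$ and $\min(1,x)/16$. Put
$$\varphi=\mathbf 1_R-\tfrac\beta o\mathbf 1_O,\qquad\psi=\mathbf 1_U-\tfrac yo\mathbf 1_O,\qquad W=1-\varphi\otimes\psi-\psi\otimes\varphi .$$
Since $o\ge7/16$, we have $W\ge0$. The kernel $W-1$ has rank two and norm at most $4\sqrt{\beta y}\le\lambda$. As $W(R,U)=0$, the label of $U$ is never seen. The risk is therefore at least $y^2/4$.

This proves the theorem unless $S>C_0k^2x^2$, where $C_0$ is a large absolute constant. Assume this inequality from now on. In particular, $x<C_0^{-1/2}$. It remains to prove the bound $c\min\{x,S/k^2\}$.

*Step 2: scales.* The numbers $a_{2i+2}^2/\beta$, $i\ge1$, have sum of squares at least $(S-3x^2)/2\ge S/4$. Round each down to a power of two. Keep an initial segment whose sum of squares lies in $[S/32,S]$. Discard the values of multiplicity below $S/(100x^2)$, which costs at most $S/75$. Round the remaining multiplicities down to even numbers. We obtain distinct powers of two $x_\ell\le x$ with even multiplicities $m_\ell$ satisfying
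$$m_\ell\ge\frac S{200x^2},\qquad\frac S{200}\le\sum_\ell m_\ell x_\ell^2\le S .$$

Define
$$\tau=\max\{S,8kx\},\qquad d_\ell=\lfloor m_\ell x_\ell/\tau\rfloor,\qquad y_\ell=x_\ell d_\ell/4,\qquad y=\sum_\ell y_\ell,$$
and drop the scales with $d_\ell=0$. We have $\sum x_\ell\le2x$, and $S/\tau\ge800x$ for large $C_0$. Hence
$$\frac S{1600\tau}\le y\le\frac S{4\tau}\le\frac14,\qquad kd_\ell\le\frac{m_\ell}8,\qquad\sum_\ell\frac{d_\ell^2}{m_\ell}\le\frac S{\tau^2}. \tag{3}$$
Finally, put
$$\theta=\frac1{20}\min\Big\{\frac\tau{k\sqrt S},\sqrt{\frac xy},1\Big\}.$$
Each term in this minimum is at least $x/\sqrt S$. Thus $\theta m_\ell\ge1$ for large $C_0$.

*Step 3: two priors.* Let $U_\ell$ consist of $m_\ell$ points of mass $y_\ell/m_\ell$, and let $U=\bigcup U_\ell$. Under prior $h\in\{0,1\}$, give label 1 to a uniformly random subset of $U_\ell$ of size $m_\ell/2+h\lfloor\theta m_\ell\rfloor$, independently for each $\ell$. All other labels are 0. The two values of $\bar f$ are deterministic and differ by at least $y\theta/2$.

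Let $\nu_\ell$ choose a label by a fair coin and then a uniform point of $U_\ell$ with that label. The function $e(u)=m_\ell\nu_\ell(u)$ has average 1 on each $U_\ell$, and $|e-1|\le4\theta\le1/2$.

The response set $R$ consists of $N$ points of mass $\beta/N$. Each carries a list with $d_\ell$ entries from each $U_\ell$. Choose $N$ large and divisible enough that the empirical law of these lists can be exactly $\bigotimes_\ell\nu_\ell^{\otimes d_\ell}$. Assign the lists to the points in uniformly random order. Add one point $O$ of mass $o=1-\beta-y\ge1/4$.

For $v\in R$ and $u\in U_\ell$, set
$$W(v,u)=\frac{m_\ell}{d_\ell}\,\#\{\text{occurrences of $u$ in the list of $v$}\},\qquad W(O,u)=1+\frac\beta o(1-e(u)).$$
Extend symmetrically, and set all remaining entries to 1. The entries are nonnegative and every row has mean 1.

*Step 4: the spectrum.* The only nonzero blocks of $W-1$ are an operator $M:L^2(U)\to L^2(R\cup\{O\})$ and its adjoint. For a function $\phi$ on $U$, put $\alpha(\phi)=\sum_u\pi(u)(e(u)-1)\phi(u)$.

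Over a uniform $v\in R$, the value $(M\phi)(v)$ has mean $\alpha(\phi)$ and variance $\sum_\ell y_\ell^2\operatorname{Var}_{\nu_\ell}(\phi)/d_\ell$. Also $(M\phi)(O)=-\beta\alpha(\phi)/o$. Therefore
$$\|M\phi\|^2\le\frac{3\beta}8\sum_\ell x_\ell\|\phi\mathbf 1_{U_\ell}\|^2+3\beta\,\alpha(\phi)^2,\qquad\alpha(\phi)^2\le16\theta^2y\|\phi\|^2 .$$
It follows that $\|M\|^2\le\beta x=\lambda^2$. The form $\alpha^2$ has rank at most one, so the $(i+1)$st singular value of $M$ is at most $a_{2i+2}$. Each singular value of $M$ occurs twice in the spectrum. Hence the template is dominated.

*Step 5: the transcript.* We may assume that the queries are distinct. They sample the $N$ lists without replacement, however they are chosen. Up to total variation $k^2/N$, they therefore reveal at most $kd_\ell$ independent labeled draws from each $\nu_\ell$.

Under both priors, the label of each draw is a fresh fair coin. Suppose $r\le kd_\ell$ distinct points with that label have already been seen in $U_\ell$. The draw is a repeat with probability $p_0=2r/m_\ell\le1/4$ under prior 0. Under prior 1 this probability is some $p_1$ with $|p_1-p_0|\le4\theta p_0$. Given whether it is a repeat, its name has the same law under both priors.

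Each draw thus contributes at most $(p_1-p_0)^2/(p_0(1-p_0))\le43\theta^2kd_\ell/m_\ell$ to the Kullback–Leibler divergence, and nothing if $r=0$. By (3), the total is at most $43\theta^2k^2S/\tau^2\le0.11$. Pinsker's inequality and Lemma 2 show that the risk is at least
$$cy^2\theta^2\ge c\min\{S/k^2,\ xy,\ y^2\}.$$
Since $y\asymp\min\{1,S/(kx)\}$ and $S\ge x^2$, this is at least $c\min\{x,S/k^2\}$. ∎

Theorem 3 separates two effects of nonresponse. The term $\lambda^4/\beta^2$ comes from people whom no respondent knows, and no budget removes it. The larger term $\lambda^2/\beta$ can be removed, but in the worst case only once the friend lists overlap enough.

### 5.3 Case 2: Full Response

Now the poll can interview the friends it hears about, so the construction above no longer applies. We use random templates.

Fix a finite type space with law $\pi$ and a symmetric kernel $0\le W\le w$ with unit row means. Give $m\ge2$ points independent types $t_u$, which determine their labels. Join each pair independently with probability $pW(t_u,t_v)$, where $pw\le1$ and $mp\ge\log m$. Let $A$ be the adjacency matrix, and put
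$$D=\lceil mp+C\sqrt{mp\log m}\,\rceil,\qquad H=A+\operatorname{diag}(D-\deg).$$

**Lemma 3.** With probability at least $0.99$, the matrix $mH/D$ with uniform masses is a template, and its $i$th singular value is at most
$$\sigma_i(\widehat W)+C\sqrt{\frac{w\log m}{mp}}\quad\text{for every } i.$$
Here $\sigma_i(\widehat W)$ is the $i$th singular value of the matrix $\widehat W(u,v)=(W(t_u,t_v)-1)/m$.

*Proof.* Each degree is binomial with parameters $m-1$ and $p$. By Chernoff's bound, all degrees are within $C\sqrt{mp\log m}$ of $mp$ with probability at least $0.995$.

The matrix Bernstein inequality [16] concerns independent centered symmetric $m\times m$ matrices $Y_i$ with $\|Y_i\|\le1$ and $\|\sum\mathbb EY_i^2\|\le v$. It states that $\mathbb P\{\|\sum Y_i\|\ge z\}\le2m\exp(-z^2/(2v+2z/3))$. Apply it to the edges given the types, with $v=wmp$. With probability at least $0.995$,
$$\|A-p(W(t_u,t_v))_{u,v}\|\le C\sqrt{wmp\log m}.$$
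Now compress $H/D$ to the complement of the constants and use Weyl's inequality. ∎

A query is determined by the point's neighbors in $A$ and the labels of the point and these neighbors. If a degree above $D$ is encountered, the simulated poll simply stops. We also reveal the type of each queried point, and assume the queries are distinct.

For an unqueried point $u$, let $A_u$ be the set of queried points adjacent to it. The likelihood of the history factorizes over unqueried points. Their types are therefore conditionally independent, with the law of $t_u$ proportional to
$$\pi(t)\prod_{v\in A_u}W(t_v,t)\prod_{v\text{ queried},\,v\notin A_u}(1-pW(t_v,t)). \tag{4}$$
If $A_u\neq\emptyset$, this law is restricted to the types with the observed label.

The main example has four types $(\xi,\zeta)\in\{\pm1\}^2$, with label $(1+\zeta)/2$. Fix $0<\omega\le1/10$. For $|\theta|\le1/2$, let $\xi$ and $\zeta$ be independent under $\pi_\theta$, with means $\theta$ and $\omega\theta$. Put
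$$W_\theta=1+\omega\,\frac{(\xi-\theta)(\zeta'-\omega\theta)+(\zeta-\omega\theta)(\xi'-\theta)}{1-\omega^2\theta^2}.$$
This kernel has unit row means, $|W_\theta-1|\le4\omega$ and $|\partial_\theta W_\theta|\le C\omega$. The identity $(1+\omega\theta\zeta')(\zeta'-\omega\theta)=\zeta'(1-\omega^2\theta^2)$ gives
$$\sum_{\xi'}\pi_\theta(\xi',\zeta')\,W_\theta\big((\xi,\zeta),(\xi',\zeta')\big)=\frac{1+\omega\xi\zeta'}2. \tag{5}$$
Thus, given a respondent's type, the label of a friend has a law that does not depend on $\theta$.

**Lemma 4.** In this model, if $kp\le1/4$, the transcript of any $k$ adaptive queries has Fisher information $I(\theta)\le C(k+\omega^2mk^2p^2)$.

*Proof.* Expose each query at $v$ by first revealing $t_v$. Then, for each unqueried $u$, reveal whether $u$ is adjacent to $v$ and, if so, its label. These last observations are conditionally independent. We add up the conditional Fisher informations. Write $n_u=|A_u|$, frozen when $u$ is queried.

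*The type of $v$.* The probabilities in (4), after normalization, have logarithmic derivative $O(1+\omega n_v)$. The information is $O(1+\omega^2n_v(n_v-1))$.

For the remaining observations, the outcomes with an edge have total probability at most $2p\le1/2$. If their logarithmic derivatives are bounded by $z$, the information is at most $4pz^2$.

*A point with $n_u\ge1$.* Its label is known. The edge probability is $p(1+\mathbb E\{W_\theta(t_v,t_u)-1\mid\text{history}\})$. Its logarithmic derivative is $O(\omega n_u)$, so the information is $O(p\omega^2n_u^2)$.

*A point with $n_u=0$.* Its type has law proportional to $\pi_\theta h_\theta$, where
$$h_\theta(t)=\prod_{v'\text{ queried earlier}}\frac{1-pW_\theta(t_{v'},t)}{1-p}.$$
Both $h_\theta-1$ and $\partial_\theta h_\theta$ are $O(\omega kp)$. If $h_\theta$ were 1, then by (5) the probability of an edge with a given label would not depend on $\theta$. That probability is of order $p$, so its logarithmic derivative is $O(\omega kp)$. The information is $O(p\omega^2k^2p^2)$.

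Each $n_u$ is stochastically dominated by a binomial variable with parameters $k$ and $2p$. Hence $\mathbb En_u(n_u-1)\le4k^2p^2$ and $\mathbb En_u^2\le3kp$. The types contribute $O(k+\omega^2mk^2p^2)$ in total. The at most $km$ other observations contribute $O(\omega^2mk^2p^2)$. ∎

**Theorem 4.** Let $\beta=1$ and $k\ge2$.

(i) Over the graphs with $\sigma_1\le\lambda$ and $s(G)\le s_0$, where $0<\lambda\le1$ and $s_0>0$, the minimax MSE is $\asymp\min\{\lambda^2/k,s_0/k^2\}$. The lower bound holds even if the graph is known.

(ii) For every profile $a$,
$$c\,\sup_{j\ge2}\min\Big\{\frac{\lambda^2}k,\frac{ja_j^4}{k^2\log^2j}\Big\}\le\mathcal R_k(a,1)\le\min\Big\{\frac{\lambda^2}{4k},\frac{16s(a)}{k^2}\Big\}.$$
If $s(a)<\infty$ and its first $J\ge2$ terms carry at least half of it, the two sides differ by a factor $O(\log^3J)$.

*Proof.* The upper bounds follow from Theorem 1. The last assertion follows from $\sum_{j\le J}a_j^4\le C\log J\cdot\max_{2\le j\le J}ja_j^4$.

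*Part (i).* Marcus, Spielman and Srivastava [17] proved that, for every $m$ and every $r\ge3$, there is an $r$-regular bipartite multigraph with $m$ nodes per side whose nontrivial singular values are at most $2\sqrt{r-1}$. Symmetrize its normalized biadjacency matrix. This gives a symmetric rational stochastic matrix $\Gamma$ with at most $2r$ nonzero entries per row and norm at most $2/\sqrt r$ on the complement of the constants. For $r\le2$, the identity has these properties.

Suppose $m\ge8kr$, and let $y\in(0,1/2]$ be rational. Take $\Omega=[m]\times\{U,O\}$, with masses $y/m$ and $(1-y)/m$. Between points with indices $i$ and $i'$, let $W=1$ if both are $O$-points, and $W=m\Gamma(i,i')$ otherwise.

Then $W-1$ is the tensor product of $m\Gamma-1$ with a kernel of norm at most $\sqrt{2y}$. It has at most $2m$ nonzero singular values, each at most $\sqrt{8y/r}$. Give the $U$-points independent fair labels and the others label 0. The queries reveal at most $k(2r+1)\le m/2$ of the fair labels. The posterior variance of $\bar f$, and hence the risk, is at least
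$$y^2/(8m). \tag{6}$$
Now take $y=1/2$, $r=\lceil\max\{4/\lambda^2,512k/s_0\}\rceil$ and $m=8kr$. The template has $\sigma_1\le\lambda$ and $s\le s_0/2$, so (6) proves (i).

*Part (ii).* Fix $j\ge2$ and write $\sigma=a_j$. Let $C_1$ be a large absolute constant, and let $C_2$ be large compared with $C_1$. There are three ranges.

*Range A: $j\sigma^2\ge C_2k\log j$.* Use the four-type model with $m=j$, $\omega=\lambda/10$ and $mp=C_1\sigma^{-2}\log j$. Then $kp\le C_1/C_2$. The matrix $\widehat W$ has rank at most two and norm at most $\lambda/2$. The error term in Lemma 3 is at most $\sigma/2$. So the template is dominated with probability at least $0.99$.

Compare $\theta=0$ with $\theta_0=c_0(k+\omega^2mk^2p^2)^{-1/2}$. The transcripts are within total variation $\frac12\int_0^{\theta_0}\sqrt{I(\theta)}\,d\theta$. By Lemma 4, this is at most $1/2$ for a small absolute $c_0$.

The target $\bar f$ has mean $(1+\omega\theta)/2$ and variance at most $1/(4m)$. Moreover,
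$$m\omega^2\theta_0^2\ge\tfrac12c_0^2\min\{m\omega^2/k,\ (kp)^{-2}\},$$
which is large when $C_2$ is large. By Chebyshev's inequality, Lemma 2 applies with $\delta=\omega\theta_0/8$. The risk is at least
$$c\min\Big\{\frac{\omega^2}k,\frac1{mk^2p^2}\Big\}\asymp\min\Big\{\frac{\lambda^2}k,\frac{j\sigma^4}{k^2\log^2j}\Big\}. \tag{7}$$

*Range B: $j\sigma^2<C_2k\log j$ and $j>16k$.* Use the template of part (i) with $m=\lfloor j/2\rfloor$ and $r=\lfloor m/(8k)\rfloor$. Choose $y$ between one half of $\min\{1/2,\sigma^2r/8\}$ and that minimum itself. The template is dominated, and (6) gives
$$c\min\Big\{\frac1j,\frac{j\sigma^4}{k^2}\Big\}\ge\frac{c\,j\sigma^4}{k^2\log^2j}.$$

*Range C: $j\le16k$.* We hide $r=\lfloor j/2\rfloor$ small groups. Put $\alpha=1/(64k)$ and $\gamma=\sigma^2/64$. For $i\le r$, take types $V_i$ and $U_i$ of masses $\alpha$ and $\gamma\alpha$. A last type $O$ has the remaining mass, which is at least $3/4$. Let $z$ equal $1$ on $O$, $1-\gamma$ on each $V_i$, and $0$ on each $U_i$. Set
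$$W=\frac{z\otimes z}{\mathbb Ez}+\frac1\alpha\sum_i\big(\mathbf 1_{U_i}\otimes\mathbf 1_{V_i}+\mathbf 1_{V_i}\otimes\mathbf 1_{U_i}\big).$$
The row means are 1, so $W-1$ has rank at most $2r\le j$. The second term has norm $\sqrt\gamma$. Also $\|1-z\|\le\sqrt\gamma/2$ and $\mathbb Ez\ge1-\gamma/4$. Hence $\|W-1\|\le3\sqrt\gamma<\sigma/2$.

Apply Lemma 3 with $w=1/\alpha$ and $p=1/(2kw)$, and let $m\to\infty$. Then $\|\widehat W\|\to\|W-1\|$ in probability, and the error term is $o(a_m)$. Let $\mathcal E$ be the event that the template is dominated and each $U_i$ contains at least $\gamma\alpha m/2$ points. For large $m$, $\mathbb P(\mathcal E)\ge0.9$.

Give each type $U_i$ an independent fair label, and all other types label 0. Call group $i$ *found* once a point of type $U_i$ or $V_i$ is queried. Until then, every queried $v$ has $W(t_v,U_i)=0$ and $W(t_v,V_i)\le W(t_v,O)$. The product over non-neighbors in (4) lies in $[1/2,1]$. Comparing with type $O$, the next query finds group $i$ with probability at most $2\cdot2\alpha/(3/4)\le6\alpha$. So the group is found with probability at most $6k\alpha\le0.1$.

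Given the types, the edges and the transcript, the labels of groups not found remain independent and fair. The event $\mathcal E$ depends only on types and edges. The risk is therefore at least
$$0.8\,r\cdot\tfrac14(\gamma\alpha/2)^2\ge c\,j\sigma^4/k^2 .$$
This completes the proof. ∎

### 5.4 Polls That Receive Only Neighborhood Fractions

**Theorem 5.** Let $\beta=1$, $k\ge2$, $0<\lambda\le1$ and $s_0>0$. Consider regular graphs with $\sigma_1\le\lambda$ and $s_*(G)\le s_0$, and polls whose only information about the labels is $q(v)$ for each respondent $v$. The minimax MSE is
$$\asymp\min\{\lambda^2/k,\ \sqrt{s_0}/k^{3/2}\}.$$
The upper bound uses only $n$, $d$ and the respondents' mutual-friend counts as information about the graph. The lower bound allows the poll to know the whole graph.

*Proof.* The upper bound is Theorem 2, with one interview unused if $k$ is odd.

Let $z$ be the least positive integer with $\sigma:=1/z\le\min\{\lambda,(s_0/(4k))^{1/4}\}$. Take $2k$ communities, each with $B=\lceil18z\sqrt k\rceil$ points of equal mass. Put
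$$W=1-\sigma+2k\sigma\,\mathbf 1\{\text{same community}\}.$$
Then $\sigma_1=\sigma$ and $s_*=(2k-1)\sigma^4\le s_0/2$.

Let $X_1,\dots,X_{2k}$ be independent with density $\phi(x)=2\sin^2(\pi x)$ on $[0,1]$. Give label 1 to a fraction $x_i=\lfloor BX_i\rfloor/B$ of community $i$. Every answer from that community equals $(1-\sigma)\bar f+\sigma x_i$. By exchangeability, we may assume that communities $1,\dots,k$ are queried.

Subtract $(z-1)/B$ from $X_1,\dots,X_k$, and add $(z+1)/B$ to the other $X_i$. This leaves all answers unchanged and increases $\bar f$ by $1/B$. Since $\int((\sqrt\phi)')^2=\pi^2$, the square roots of the joint density and its translate have squared $L^2$ distance at most $8\pi^2kz^2/B^2\le1/4$. The minimum of the two densities therefore has integral at least $1/2$.

For each pair of instances related by this shift, the two squared errors sum to at least $1/(2B^2)$. The Bayes risk is thus at least $1/(8B^2)\asymp\sigma^2/k$. ∎

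## 6 Discussion of the Results

**When do mutual friends help?** Under full response, the bound for $T_{MF}$ overtakes the bound for NEP at a budget of order $s/\lambda^2$. Suppose a $d$-regular graph has $r$ arbitrary singular values, describing its communities, and the rest are $O(d^{-1/2})$. Then (1) gives $s=O(r+n/d^2)$, and the root MSE is
$$O\big((\sqrt r+\sqrt n/d)/k\big).$$
No spectral gap is needed. For bounded $r$ and $\max\{1,n/d^2\}\ll k\ll n/d$, the MSE is $o(1/k)$, although the respondents together know a vanishing fraction of the population.

**When do they not help?** By (1), $s\ge(n/d-1)^2/n$, and strong clustering makes $s$ larger. The scale $n/d^2$ also appears directly in the four-type block model with $n$ nodes and mean degree about $d$. Suppose polls see friend lists and labels, but not friends' degrees, and $k\le cn\min\{1/d,\omega^2\}$. The argument for (7) then gives a worst-case MSE of at least $c\min\{\omega^2/k,n/(kd)^2\}$.

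**Why are overlaps needed?** Regard $W_\theta$ itself as a four-point template. By (5), its answers are $(1\pm\omega)/2$ for every $\theta$, while $\bar f=(1+\omega\theta)/2$. Estimating $\bar f$ from $k$ independent anonymous answers amounts to estimating the bias of a coin. This costs MSE of order $\omega^2/k$, even though $s=O(\omega^4)$. Adding counts of mutual friends improves the exponent of $k$ from $1$ to $3/2$, and adding their labels improves it to $2$.

**What is not settled?** Theorem 4(ii) leaves a logarithmic gap. For $1/2<\beta<1$ we have not matched the upper bound. The minimax classes do not fix $n$ or $d$, and the hard graphs can be very large. All results assume accurate reports, and none has been tested on survey data.

## 7 Conclusion

Overlaps between friend lists reveal the imbalance of a sample even when the network is unknown. Subtracting the share among mutual friends from twice the share among friends removes that imbalance to first order. Under full response this gives MSE at most $16s/k^2$, and under nonresponse it squares the bias bound of NEP. Combined with NEP and the trivial estimate, it is minimax among adaptive polls for every spectral profile: up to constants when at most half of the population responds, and up to logarithms when everyone does.
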